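# Positive Definite Tropical Rational Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most measures used to compare sequences are the cost of a best alignment, that is, they are computed by a weighted transducer over the tropical semiring. Cortes, Haffner, and Mohri gave a general construction of *positive definite symmetric* (PDS) rational kernels that excludes this semiring, and proved that the edit-distance is negative definite only over a one-letter alphabet. We show that their example reflects a general rigidity of the tropical semiring. Let $d$ be any symmetric non-negative tropical rational function that is bounded on the diagonal and changes by a bounded amount under a single edit. If a positive non-increasing function of $d$ vanishing at infinity is PDS, then every string is within bounded cost of a power of one fixed word. For metrics we obtain a characterization: up to a bounded error, $d$ yields a PDS kernel if and only if a rational function reduces it to the one-letter edit-distance, up to constants. In particular, over two or more letters, no strictly decreasing function of a weighted or affine-gap edit-distance is PDS, and neither is any exponential of a non-degenerate Smith–Waterman score. The obstruction comes from the semiring: over the probability semiring, we construct PDS rational kernels whose logarithms approximate the usual affine-gap distances within any relative error, uniformly over strings of all lengths.

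## 1 Motivation

In speech processing, text processing, and computational biology, two sequences are usually compared through their best alignment. The edit-distance, its affine-gap variants [8], and the scores of Needleman and Wunsch [14] and of Smith and Waterman [19] are of this type. Their parameters encode much knowledge about the application, and one would like to use them in kernel methods. This requires a function of the score that is a positive definite symmetric (PDS) kernel.

The *rational kernels* of Cortes, Haffner, and Mohri [6] are the natural setting for this question. Such a kernel is a real function $\psi$ of the weight that a transducer assigns to a pair of strings, and best alignments correspond to the tropical semiring. It is shown in [6] that $T\circ T^{-1}$ defines a PDS kernel when $\psi$ is a continuous semiring morphism. No such morphism exists when the semiring is idempotent. For the tropical semiring, [6] treats one example: the edit-distance is negative definite if and only if the alphabet has one letter. This leaves open whether other costs, more states, or another function $\psi$ could give a valid kernel.

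Later work has mostly avoided the question by summing over alignments instead of optimizing [2, 12, 16, 18]. The negative results known to us are of two kinds. Explicit counterexamples, as in [6, 12], deal with one kernel at a time. No single counterexample can settle the question, since on a finite metric space $\exp(-td)$ is PDS for all large $t$. Distortion lower bounds [3, 10, 15] are robust to changes in the costs, but they do not exclude that $\exp(-td)$ is PDS for one value of $t$.

We answer the question for all tropical transducers whose cost is bounded on identical strings and stable under single edits. If such a cost dominates the edit-distance over at least two letters, then the only non-increasing functions that can make it PDS are eventually constant (Theorem 1). Without the domination assumption, a decaying PDS kernel forces the cost to collapse: it separates only $O(n)$ of the strings of length at most $n$ (Theorem 2). For metrics this leads to a necessary and sufficient condition, in which the one-letter edit-distance is essentially the only example and the two-letter edit-distance the only obstruction (Theorem 3). We also show that arbitrarily good PDS approximations of the usual costs exist over the probability semiring (Theorem 4). Thus Theorem 1 cannot be derived from a distortion bound.

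## 2 Preliminaries

This section fixes the notation and recalls the facts that we use. Alphabets are finite, $\epsilon$ is the empty string, and $d_e$ is the edit-distance with unit costs.

**Definition 1.** *A* weighted transducer *$T$ is a finite directed graph with weighted initial and final states, in which each transition has a real weight, an input label, and an output label. Each label is a symbol or $\epsilon$. Over the* tropical semiring*, $[\![T]\!](x,y)$ is the least total weight of an accepting path labeled $(x,y)$. Over the* probability semiring*, weights are non-negative, are multiplied along paths, and are summed over these paths.*

We think of a path as moving two heads from left to right, one on $x$ and one on $y$. Over the probability semiring, $[\![T\circ T^{-1}]\!](x,y)=\sum_z[\![T]\!](x,z)[\![T]\!](y,z)$.

A relation or function is *rational* if its graph is accepted by an unweighted transducer. Tropical transducers with non-negative weights are closed under minimum and under composition with rational relations. By the uniformization theorem, every rational relation contains a rational function with the same domain [17].

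**Definition 2.** *A symmetric function $K:X\times X\to\mathbb R$ is* PDS *if $\sum_{i,j}c_ic_jK(x_i,x_j)\ge0$ for all finite families $x_i\in X$, $c_i\in\mathbb R$. It is* negative definite symmetric *(NDS) if this sum is non-positive whenever $\sum_ic_i=0$.*

A PDS kernel can be written $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with $\Phi$ taking values in a Hilbert space. If $K$ is NDS, then $\exp(-K)$ is PDS [4]. We also need a standard form of the stability of Hilbert space in the sense of Krivine and Maurey [11].

**Lemma 1.** *Let $K$ be a bounded PDS kernel and let $\theta<\theta'$. For $n$ large, there are no points $x_1,\dots,x_n,y_1,\dots,y_n$ with $K(x_i,y_j)\ge\theta'$ for $i<j$ and $K(x_i,y_j)\le\theta$ for $i>j$.*

*Proof.* By Hilbert's inequality [9], the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has norm at most $\pi$. Applying this to each coordinate of $\Phi$ gives
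$$(\theta'-\theta)\sum_{i<j}\frac1{j-i}\le\sum_{i\ne j}\frac{K(x_i,y_j)}{j-i}\le\pi n\sup K .$$
The left side has order $n\log n$. □

## 3 Alignment Costs - Definition

**Definition 3.** *An* alignment cost *is a symmetric function $d:\Sigma^*\times\Sigma^*\to\mathbb R_+$, computed by a tropical transducer, for which there is $\Lambda>0$ such that for all $x,x',y$:*
$$d(x,x)\le\Lambda,\qquad |d(x,y)-d(x',y)|\le\Lambda\,d_e(x,x').\tag{1}$$
*It is* separating *if $d_e\le\kappa(d+1)$ for some constant $\kappa$.*

The triangle inequality is not assumed, and the transducer may have any number of states. For a metric, (1) only says that strings differing by one edit are at bounded distance. Some such condition is needed, since the Hamming distance is NDS.

If $\varphi:\Delta^*\to\Sigma^*$ is a morphism, then $d(\varphi(x),\varphi(y))$ is again an alignment cost. We call it a *pull-back* of $d$.

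**Definition 4.** *A* profile *is a positive non-increasing function $\psi:\mathbb R_+\to\mathbb R$ that tends to $0$ at infinity.*

Examples are $e^{-ts}$, $e^{-ts^2}$, and $(1+s)^{-t}$ for $t>0$. We always represent an alignment cost by a transducer of the following form, with set of states $Q$.

**Lemma 2.** *An alignment cost $d$ is computed by a transducer with non-negative weights and one initial and one final state, both of weight zero, in which every state lies on an accepting path and every transition reads at most one symbol in all. Furthermore, for some constant $C_0$:*

1. *If $q$ is reachable from $p$, some path from $p$ to $q$ labeled $(\epsilon,\epsilon)$ has weight at most $C_0$.*
2. *If a path labeled $(x,y)$ has weight $\omega$, then for all $x',y'$ some path with the same endpoints labeled $(x',y')$ has weight at most $\omega+2\Lambda(d_e(x,x')+d_e(y,y'))$.*
3. *Every path labeled $(x,y)$ has weight at least $d(x,y)-2C_0$.*

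*Proof.* Add a single initial and a single final state, split the transitions, and remove useless states. Since $d\ge0$, there is no negative cycle. Let $\nu(q)$ be the least weight of a path from the initial state to $q$, and add $\nu(p)-\nu(q)$ to each transition from $p$ to $q$. The weights become non-negative, and every accepting path loses $\min d\ge0$. Restore this amount on a new last transition.

Now give each transition a copy labeled $(\epsilon,\epsilon)$ whose weight is larger by $\Lambda$. Add loops $(a,\epsilon)$ and $(\epsilon,a)$ of weight $\Lambda$ at every state, for all $a\in\Sigma$. An accepting path with $k$ new transitions yields an old one that is lighter by $k\Lambda$ and whose label differs by at most $k$ edits. By (1), the function computed is unchanged.

The copies along a simple path give the first property. A symbol can be inserted into or removed from the label of a path at cost at most $\Lambda$, which gives the second. The third follows by extending the path to an accepting one with the first property. □

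Two consequences of non-negativity are used throughout. Only finitely many path weights lie below any given bound. A path of weight $\omega$ splits into $O(\omega+1)$ pieces, each of which is a single transition or has weight zero.

## 4 Theoretical Results on Positive Definite Tropical Kernels

We first treat separating costs and then reduce the general case to them.

The idea is the following. A fragment of a word $w$ inserted into a long power of $w$ can be aligned either by removing it or by completing it to a full copy. As the fragment grows, the best choice must change, so at some point there is a near tie. A string with many such defects is then almost equally close to many strings that are far from one another. After averaging over the positions of the defects, this contradicts the Cauchy–Schwarz inequality. The difficulty is to keep the total error bounded while the number of defects grows, for an arbitrary transducer.

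### 4.1 Paths on Periodic Strings

In this section and the next, $d$ is separating and $\Sigma$ contains two symbols $a\ne b$. Let $E(\omega)=\lceil\kappa(\omega+2C_0+1)\rceil$. By Lemma 2, the label $(x,y)$ of any subpath of a path of weight at most $\omega$ satisfies
$$d_e(x,y)\le E(\omega).\tag{2}$$
In particular, the lengths of $x$ and $y$ differ by at most $E(\omega)$, and so do their numbers of $b$'s. The structure of relations with bounded edit-distance is studied in [1]; here we only need (2). Define
$$D=2E(0),\qquad C_1=2C_0+2\Lambda(4D+1),\qquad C=3C_1+8\Lambda,\qquad R=5C.$$

A *configuration* is a pair $(p,i)$ with $p\in Q$ and $i$ an integer, $|i|\le D$. The integer records the offset of the second head. For $y\in a^D\Sigma^*a^D$, a *run* on $(x,y)$ from $(p,i)$ to $(q,j)$ is a path from $p$ to $q$ labeled $(x,a^{-i}ya^j)$, where negative powers cancel symbols of $y$. Consecutive runs on $(x,y)$ and $(x',y')$ concatenate to a run on $(xx',yy')$.

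Runs can be *transplanted*. Take a run on $(x,y)$ of weight $\omega$ from $(p,i)$ to $(q,j)$. Suppose that $p$ is reachable from $p'$, that $q'$ is reachable from $q$, and that $d_e(x,x')\le1$. By Lemma 2, for any offsets $i',j'$, there is a run on $(x',y)$ from $(p',i')$ to $(q',j')$ of weight at most $\omega+C_1$. In particular, $d(x,y)\le\omega+C_1$.

The next lemma provides a background word $w$ and a separator $S$. Cheap runs cannot tell them apart when they are aligned with themselves, and cannot align one with the other.

**Lemma 3.** *There are strings $w,S\in a^D\{a,b\}^*a^D$ such that neither is a prefix of the other, $w$ is primitive and does not contain $bb$, and for all $x,y\in\{w,S\}^+$:*

1. *If a run on $(x,x)$ has weight at most $C_1$, there is a run on $(y,y)$ with the same endpoints and weight.*
2. *If $x\ne y$, every run on $(x,y)$ has weight greater than $C_1+R$.*

*Proof.* Fix two configurations and a weight $\omega\le C_1$. Consider the set of strings $x$ for which some run on $(x,x)$ has these endpoints and this weight. By (2) the heads stay within a bounded distance, so a one-tape automaton with a finite buffer can simulate the run, as in [7]. The set is therefore regular. Only finitely many of these sets are non-empty, so one morphism $\mu$ into a finite monoid recognizes them all.

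Choose $N>D$ such that all $N$-th powers in this monoid are idempotent. Let $E'=E(C_1+R)$ and $M=E'+2D+1$, and put
$$B=(a^Nba^N)^N,\qquad S=B^M,\qquad L=|S|+M,\qquad w=a^{NL}B.$$
Then $\mu(w)=\mu(S)=\mu(B)$ is idempotent, which proves the first property. The string $S$ begins with $a^Nb$ and $w$ with $a^{N+1}$. Read cyclically, $w$ has a unique longest block of $a$'s, so it is primitive.

Suppose that $x\neq y$ and that a run on $(x,y)$ has weight at most $C_1+R$. By (2), the lengths of $x$ and $y$ differ by less than $M$. At all times, so do the positions of the two heads and the numbers of $b$'s they have read. The bound on the lengths implies that one string begins with $zS$ and the other with $zw$, for some $z\in\{w,S\}^*$. When one head reads the last $b$ of $zS$, the other is at a position less than $|z|+L$ and has read no $b$ beyond $z$. The numbers of $b$'s read then differ by at least $M$, a contradiction. □

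A configuration is *idle* if there is a run of weight zero on $(w,w)$ from it to itself. By Lemma 3, it then has such an *idle loop* on $(z,z)$ for every $z\in\{w,S\}^+$.

**Definition 5.** *Let $\tau=(x_1,y_1)\cdots(x_k,y_k)$ be a list of pairs of strings, and put $(x_0,y_0)=(x_{k+1},y_{k+1})=(\epsilon,\epsilon)$. A* realization *of $\tau$ is a sequence of consecutive runs $\pi_0,\dots,\pi_{k+1}$ such that:*

- *it leads from the initial state to the final state, both with offset $0$;*
- *$\pi_l$ is a run on a pair in $w^+x_lw^+\times w^+y_lw^+$;*
- *the configurations at the junctions between the runs are idle.*

*We denote by $V(\tau)$ the least weight of a realization.*

An *expansion* of $\tau$ is a pair
$$x=w^{m_0}x_1w^{m_1}\cdots x_kw^{m_k},\qquad y=w^{n_0}y_1w^{n_1}\cdots y_kw^{n_k}.$$
The displayed powers of $w$ are its *spacers*. Its *discrepancy* is $\sum_ld_e(x_l,y_l)+|w|\sum_l|m_l-n_l|$.

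**Lemma 4.** *For every $H$ there is $g$ such that $V(\tau)\le d(x,y)$ whenever $(x,y)$ is an expansion of a list $\tau$ with discrepancy at most $H$ and all exponents at least $g$. In particular, $V$ is finite.*

*Proof.* Since $d_e(x,y)\le H$, an optimal accepting path has weight at most $\omega=\Lambda(H+1)$. We cut it once in each spacer.

The positions of the ends of a spacer in $x$ and in $y$ differ by at most $H$, and the heads are never more than $E(\omega)$ apart. Consider the period during which the first head is in a given spacer, more than $H+E(\omega)+3|w|$ symbols from its ends. The second head is then in the corresponding spacer, more than $3|w|$ symbols from its ends.

Let $j>E(0)$ be the number of configurations. The path has a bounded number of transitions of positive weight. Hence, for $g$ large, this period contains a subpath $\rho$ of weight zero that reads $j$ consecutive copies of $w$ with the first head. Let $(w^j,y')$ be its label. By (2), an optimal edit script from $w^j$ to $y'$ leaves one copy of $w$ intact and displaces it by at most $E(0)$. A primitive word occurs in its powers only at multiples of its length. Thus $y'$ starts within $E(0)$ symbols of a boundary between copies of $w$.

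Applying (2) to the prefixes of $\rho$ now shows that $\rho$ is a concatenation of $j$ runs on $(w,w)$, the offsets being at most $2E(0)=D$. Two of the $j+1$ configurations met coincide, and this configuration is idle by Lemma 3. Cutting there in every spacer gives a realization of weight $d(x,y)$. □

**Lemma 5.** *Let $x,y\in\{w,S\}^+$ both have $S$ as their first and last factor. If $\tau'$ is obtained from $\tau$ by deleting an entry $(x,y)$, then $V(\tau')\le V(\tau)$. If $x\ne y$, then $V(\tau')\le V(\tau)-R$.*

*Proof.* In an optimal realization, let the run for this entry go from $c$ to $c'$ and have weight $\omega$. Transplanting an idle loop at $c$ gives a run on $(w,w)$ from $c$ to $c'$ of weight at most $C_1$. If $\omega\le C_1$, the two parts of Lemma 3 give such a run of weight $\omega$. So we may replace the run by a run on $(w,w)$ of weight at most $\min(\omega,C_1)$ and merge it with the preceding one.

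If $x\ne y$, these strings remain different after padding with any powers of $w$, because $\{w,S\}$ is a prefix code. Then $\omega>C_1+R$ by Lemma 3. □

In general, a transducer may reward a particular interleaving of the defects of the two strings. Positive definiteness forbids this.

**Lemma 6.** *Let $\psi$ be non-increasing and let $K=\psi\circ d$ be PDS. Then $\psi(V(\tau))$ is unchanged when two adjacent entries $(u,\epsilon)$ and $(\epsilon,v)$ of $\tau$ are exchanged.*

*Proof.* Let $\tau$ contain $(u,\epsilon)(\epsilon,v)$ in this order, and let $\tau'$ be the list after the exchange. Take an optimal realization of $\tau$. Insert an idle loop on $(w^g,w^g)$ at every junction except the three that surround these two entries. Write the resulting label as $(x'ux'',y'vy'')$, and for $0<i,j<J$ put
$$X_i=x'w^{ig}\,u\,w^{(J-i)g}x'',\qquad Y_j=y'w^{jg}\,v\,w^{(J-j)g}y''.$$

For $i<j$, inserting idle loops on $w^{ig}$, $w^{(j-i)g}$, and $w^{(J-j)g}$ at the three junctions shows that $d(X_i,Y_j)\le V(\tau)$.

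For $i>j$, the pair $(X_i,Y_j)$ is an expansion of $\tau'$ with spacer $w^{(i-j)g}$ between the two entries. All its exponents are at least $g$, and its discrepancy does not depend on $g,J,i,j$. For $g$ large, Lemma 4 gives $d(X_i,Y_j)\ge V(\tau')$.

The kernel $K$ is bounded by $\psi(0)$ and $J$ is arbitrary, so Lemma 1 yields $\psi(V(\tau))\le\psi(V(\tau'))$. The same argument with the roles of the two strings exchanged gives the reverse inequality. □

### 4.2 Separating Costs

We now produce the near ties. Let $\ell=|w|$ and let $u_t$ be the prefix of $w$ of length $t$. A *sweep* is the sequence $u_0,u_1,\dots,u_{\ell-1}$. Fix an integer $G\ge2$. For $k\ge0$, let $v_1,\dots,v_r$ consist of $G+|Q|$ sweeps followed by $k$ copies of the string $bb$, and define
$$\tau_k=(v_1,\epsilon)\cdots(v_r,\epsilon)(\epsilon,v_1)\cdots(\epsilon,v_r),\qquad s_k=V(\tau_k).$$

Take an optimal realization of $\tau_k$. By attaching idle loops, we may assume that for some $h$ and all $1\le l\le r$, the run $\pi_l$ is on $(\bar v_l,w^{n_l})$ and the run $\pi_{r+l}$ is on $(w^{n_{r+l}},\bar v_l)$, where $\bar v_l=w^hv_lw^h$.

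An *alternative* to $\pi_l$, $l\le r$, is a run with the same endpoints on a pair $(\bar v_l,w^{n'})$ with $n'\ne n_l$, whose weight exceeds that of $\pi_l$ by at most $2C_1$.

**Lemma 7.** *At least $G$ of the runs $\pi_1,\dots,\pi_r$ have an alternative. Furthermore, for every real $s\ge s_0$ there is $k$ with $s\le s_k\le s+8\Lambda$.*

*Proof.* A path changes strongly connected component fewer than $|Q|$ times. Hence at least $G$ sweeps are each read within a single component, where runs can be transplanted freely.

In such a sweep, let $\rho_t$ be the run for $u_t$. Let $(w^hu_tw^h,w^{m_t})$ be its pair and $\omega_t$ its weight. Let $\rho_\ell$ be $\rho_0$ followed by an idle loop on $(w,w)$. It is a run on $(w^hu_\ell w^h,w^{m_\ell})$ with $m_\ell=m_0+1$ and $\omega_\ell=\omega_0$. Therefore $m_t\ne m_{t+1}$ for some $t<\ell$.

Transplant $\rho_t$ to the place of $\rho_{t+1}$, changing $u_t$ into $u_{t+1}$. If $t+1=\ell$, use the place of $\rho_0$. The result is again a realization, so optimality gives $\omega_{t+1}\le\omega_t+C_1$. Transplanting $\rho_{t+1}$ to the place of $\rho_t$ then gives an alternative to $\rho_t$.

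By Lemma 2, an idle loop on $(w^2,w^2)$ can be turned into a run for $(bb,\epsilon)$ or $(\epsilon,bb)$ at cost at most $4\Lambda$. Thus $s_{k+1}\le s_k+8\Lambda$. The input label of $\pi_1\cdots\pi_r$ has $k$ disjoint occurrences of $bb$ and its output label has none, so $k\le E(s_k)$ by (2). Hence $s_k\to\infty$, and the second statement follows. □

**Theorem 1.** *Let $|\Sigma|>1$, let $d$ be a separating alignment cost over $\Sigma$, and let $\psi:\mathbb R_+\to\mathbb R$ be non-increasing. If $\psi\circ d$ is PDS, then $\psi$ is eventually constant.*

*Proof.* Suppose not, and let $\Phi$ be a feature map of $K=\psi\circ d$.

*Reduction to a profile.* Since $K$ is bounded and $d$ is not, $\psi$ has a finite limit $\lambda$. Let $\zeta$ be the weak limit of a subsequence of $\Phi(a^n)$. For each $x$ we have $d(x,a^n)\to\infty$, so $\langle\Phi(x),\zeta\rangle=\lambda$, and hence $\|\zeta\|^2=\lambda$. Then $\Phi-\zeta$ is a feature map of $K-\lambda$. We may therefore assume that $\psi$ is a profile and that $\psi(0)=1$.

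*Two families of strings.* Fix $G$ and $s\ge s_0$, and choose $k$ as in Lemma 7. Number $G$ alternatives, at distinct places, by $m=1,\dots,G$. Let $n_{l,m}$ be the value of $n_l$ when only the $m$-th alternative is used. For integers $g$ and $J$, let $n=(J+1)g$, and let $p$ and $q$ range over $\{g,2g,\dots,Jg\}$. Define
$$x_p=w^nS\prod_{l=1}^r\big(w^p\bar v_lw^{n-p}S\big)\,w^n,\qquad x'=\prod_{l=1}^rw^{n+n_{r+l}},$$
$$y_m=w^nz_mw^n\ \text{ with }\ z_m=S\prod_{l=1}^r\big(w^{n+n_{l,m}}S\big),\qquad y'_q=\prod_{l=1}^r\big(w^q\bar v_lw^{n-q}\big).$$

Let $\omega'$ and $\omega''$ be the weights of $\pi_1\cdots\pi_r$ and $\pi_{r+1}\cdots\pi_{2r}$, so that $\omega'+\omega''\le s_k$. Inserting idle loops gives a run on $(x_p,y_m)$ of weight at most $\omega'+2C_1$, followed by a run on $(x',y'_q)$ of weight $\omega''$. Thus
$$d(x_px',y_my'_q)\le s+C,\qquad d(x_p,y_m)\le\omega'+3C_1,\qquad d(x',y'_q)\le\omega''+C_1.\tag{3}$$

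Next we bound $K$ within each family. Let $\tau=(v_1,\epsilon)(\epsilon,v_1)\cdots(v_r,\epsilon)(\epsilon,v_r)$. For $p<p'$ and $q<q'$:

- $(x_p,x_{p'})$ and $(x_px',x_{p'}x')$ are expansions of $\tau$ with entries $(S,S)$ inserted;
- $(y'_q,y'_{q'})$ is an expansion of $\tau$;
- $(y_my'_q,y_{m'}y'_{q'})$ is an expansion of $(z_m,z_{m'})\tau$.

All exponents are at least $g$, and the discrepancies are bounded independently of $g$ and $J$. Fix $g$ so large that Lemma 4 applies.

In the first two cases, delete any entries $(S,S)$ by Lemma 5 and then sort $\tau$ into $\tau_k$ by Lemma 6. In the third case, sort first and then delete $(z_m,z_{m'})$. We find that $K\le\psi(s)$ on all these pairs. Since the strings $z_m$ are distinct, we also find that $K\le\psi(s+R)$ in the third case when $m\ne m'$.

*Two inequalities.* Let $\xi$ be the average of the vectors $\Phi(x_px')$ and $\eta$ the average of the vectors $\Phi(y_my'_q)$. Then $\langle\xi,\eta\rangle\ge\psi(s+C)$ by (3), while
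$$\|\xi\|^2\le\psi(s)+\frac1J,\qquad\|\eta\|^2\le\Big(1-\frac1G\Big)\psi(s+R)+\frac{\psi(s)}G+\frac1J .$$
Letting $J\to\infty$ in the Cauchy–Schwarz inequality gives
$$\psi(s+C)^2\le\psi(s)\Big[\Big(1-\frac1G\Big)\psi(s+5C)+\frac{\psi(s)}G\Big].\tag{4}$$

One of $\omega',\omega''$ is at most $s_k/2$. Accordingly, apply the same argument to $\Phi(y_1)$ and the average of the $\Phi(x_p)$, or to $\Phi(x')$ and the average of the $\Phi(y'_q)$. This gives
$$\psi(s/2+C)^2\le\psi(s).\tag{5}$$
For each $G$, both inequalities hold for all large $s$. The constant $C$ does not depend on $G$.

*No profile satisfies them.* The function $f=-\log\psi$ is non-decreasing and unbounded. By (5), $f(2t+2C)\le2f(t+2C)$ for large $t$, so $f$ grows at most linearly. Hence there is $\beta>0$ such that $\delta_j=f((j+1)C)-f(jC)$ is at most $\beta$ for infinitely many $j$.

The ratio $(1-e^{-2\delta})/(1-e^{-3\delta})$ is bounded away from $1$ on $(0,\beta]$. Choose $G$ so that it is at most $1-1/G$ there. Inequality (4) at $s=jC$ reads
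$$\Big(1-\frac1G\Big)\big(1-e^{-(\delta_j+\dots+\delta_{j+4})}\big)\le1-e^{-2\delta_j}.$$
So $\delta_j+\dots+\delta_{j+4}\le3\delta_j$ whenever $j$ is large and $\delta_j\le\beta$. In that case $\delta_{j'}\le\delta_j/2$ for some $j'$ with $j<j'\le j+4$. Iterating gives $\sum_{i\ge j}\delta_i\le6\delta_j$, so $f$ is bounded. This contradiction proves the theorem. □

The exception in the theorem is necessary, since the identity kernel is a non-increasing function of $d_e$. The theorem implies that no PDS kernel ranks all pairs of strings in the order given by a separating alignment cost.

### 4.3 General Alignment Costs

In this section $d$ is an arbitrary alignment cost, and the symbol $C$ is reused for new constants.

A word $u\in\Sigma^+$ is *null* if $d(u^m,\epsilon)$ is bounded in $m$. In that case some path of weight zero is labeled $(u,\epsilon)$, so $d(u,\epsilon)\le2C_0$. We first describe $d$ on the powers of the other words.

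**Lemma 8.** *Let $u\in\Sigma^+$ not be null. There is a finite union $Z\subseteq\mathbb R_+^2$ of closed convex cones, meeting the axes only at $0$, such that $d(u^m,u^n)$ is bounded on a set of pairs $(m,n)$ if and only if this set lies within bounded distance of $Z$. Furthermore:*

1. *$m=O(d(u^m,\epsilon)+1)$.*
2. *If $\psi\circ d$ is PDS for a profile $\psi$, then $Z$ is a finite union of rays.*
3. *If $d$ satisfies the triangle inequality, then $Z$ is the diagonal and $|m-n|=O(d(u^m,u^n)+1)$.*

*Proof.* Consider paths in which both heads read the infinite word $uuu\cdots$. They are the paths of a finite graph whose vertices record the state and the two positions modulo $|u|$. The *displacement* of a path is the pair of lengths that it reads, divided by $|u|$.

Call two simple cycles of weight zero in this graph, possibly equal, *linked* if a state of one is reachable in the transducer from a state of the other. Let $Z$ be the union of the cones spanned by the displacements of linked pairs.

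Traverse one cycle of a linked pair any number of times, pass to the other by Lemma 2, and traverse it any number of times. The resulting path has weight at most $C_0$. Its label is within $O(|u|)$ edits of $(u^m,u^n)$, where $(m,n)$ is the corresponding combination of the two displacements. By Lemma 2 and (1), $d(u^m,u^n)$ is bounded within any bounded distance of $Z$.

Conversely, a path of bounded weight decomposes into a simple path and simple cycles, boundedly many of which have positive weight. The cycles of weight zero are pairwise linked, and the sum of their displacements lies in the cone spanned by the two of extreme slope. This proves the equivalence.

Since $u$ is not null and $d$ is symmetric, $Z$ contains neither axis. By Lemma 2 and the equivalence, the displacements of all paths of weight zero lie within bounded distance of $Z$. Those lying on an axis are therefore bounded. Splitting an optimal path for $(u^m,\epsilon)$ into pieces gives the first property.

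For the second, suppose that some cone is two-dimensional, and let $\theta$ be the least slope occurring in such a cone. Slopes slightly above $\theta$ occur in $Z$, and slopes slightly below do not. Given $J$, take $k$ large and put $x_i=u^{t(k+i)}$ and $y_j=u^{\lfloor t\theta(k+j)\rfloor}$ for $1\le i,j\le J$. For $i<j$, $d(x_i,y_j)$ is at most a constant independent of $J,k,t$. For $i>j$, it tends to infinity with $t$. This contradicts Lemma 1.

For the third, $Z$ contains the diagonal by (1). If it contained another ray, then by symmetry $d(u^{\lfloor\theta^k\rfloor},u^{\lfloor\theta^{k+1}\rfloor})$ would be bounded for some $\theta>1$. The triangle inequality would give $d(u^{\lfloor\theta^k\rfloor},\epsilon)=O(k)$, contrary to the first property. So $Z$ is the diagonal, and the bound on $|m-n|$ follows by splitting an optimal path. □

**Proposition 1.** *Let $u\in\Sigma^+$ not be null, and assume that its set $Z$ is a finite union of rays. Then either $\min_kd(v,u^k)$ is bounded over $v\in\Sigma^*$, or some pull-back of $d$ to $\{0,1\}^*$ is separating.*

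*Proof.* Given $v\in\Sigma^+$, call a path *mixed* if it has weight zero, one head reads a factor of a power of $u$, and the other reads a factor of a power of $v$.

Suppose that mixed paths can read arbitrarily many symbols. By the first property of Lemma 8, the factors of powers of $v$ that they read are then arbitrarily long. So some mixed path reads exactly $v$ against a factor of a power of $u$, and $d(v,u^k)\le2C_0+2\Lambda|u|$ for some $k$. If this happens for every $v$, the first alternative holds.

Otherwise, fix $v$ and $F$ such that every mixed path reads at most $F$ symbols. By Lemma 8, there is $F'$ with the following property: if a path of weight zero reads $(u^m,u^{m'})$ with at most $2F$ symbols omitted from each string, then $(m,m')$ is within distance $F'$ of $Z$. Take $n'>2F'$. Then take $n>F$ so large that $(n,n+n')$ and $(n+n',n)$ are at distance more than $F'$ from each ray of $Z$. Define
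$$\varphi(0)=u^nv^n,\qquad\varphi(1)=u^{n+n'}v^n.$$
An image under $\varphi$ consists of *segments*, alternately of type $u$ and of type $v$, each longer than $F$. A head is in the segment containing its next symbol. To define this at the end of a string, append a copy of $\varphi(0)$ that is never read.

Consider a subpath of weight zero of an accepting path for $(\varphi(x),\varphi(y))$. While the heads remain in two segments of different types, they read at most $F$ symbols. Suppose that the heads are in segments of the same type and that one of them enters its next segment. Unless the subpath ends first, the other head must then enter its own next segment within $F$ symbols, before the first head can leave the new one.

Thus, except for a bounded number of segments at each end of the subpath, consecutive segments of one string are read against consecutive segments of the same type in the other, with at most $2F$ symbols omitted from each. By the choice of $n$ and $n'$, paired segments of type $u$ have equal lengths. So the factors of $x$ and $y$ covered by the subpath agree, apart from a bounded number of symbols at their ends.

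Splitting an optimal path into pieces gives $d_e(x,y)=O(d(\varphi(x),\varphi(y))+1)$. □

**Theorem 2.** *Let $d$ be an alignment cost and assume that $\psi\circ d$ is PDS for some profile $\psi$. Then there are a word $u\in\Sigma^*$ and a constant $C$ such that:*

1. *For every string $x$, there is $k\le C(|x|+1)$ with $d(x,u^k)\le C$.*
2. *Every set of more than $C(n+1)$ strings of length at most $n$ contains two distinct strings $x,y$ with $d(x,y)\le C$.*

*Proof.* If all non-empty words are null, the first statement holds with $u=\epsilon$. Otherwise, take a word $u$ that is not null. By Lemma 8, Proposition 1 applies. Its second alternative is excluded by Theorem 1, because a pull-back of a PDS kernel is PDS. So every $x$ satisfies $d(x,u^k)\le C$ for some $k$. Then $d(u^k,\epsilon)\le C+\Lambda|x|$, and $k=O(|x|+1)$ by Lemma 8.

For the second statement, normalize $\psi(0)=1$ and choose $C'$ with $\psi(C')\le\psi(C)^2/2$. Suppose that $m$ strings are within cost $C$ of the same word $u^k$ and at pairwise cost more than $C'$. The Cauchy–Schwarz inequality, applied to $\Phi(u^k)$ and the average of their feature vectors, gives $\psi(C)^2\le\psi(C')+1/m$. Hence $m\le2/\psi(C)^2$. There are $O(n+1)$ values of $k$, so it suffices to enlarge $C$. □

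### 4.4 A Characterization for Metrics

Under the triangle inequality, Theorem 2 has a converse.

**Theorem 3.** *Let $d$ be an alignment cost satisfying the triangle inequality. The following are equivalent.*

1. *There are an alignment cost $d'$ with $d'-d$ bounded and a profile $\psi$ such that $\psi\circ d'$ is PDS.*
2. *No pull-back of $d$ to $\{0,1\}^*$ is separating.*
3. *There are a total rational function $h:\Sigma^*\to\{a\}^*$ and $C>0$ such that for all $x,y$:*
$$C^{-1}d_e(h(x),h(y))-C\le d(x,y)\le C\,d_e(h(x),h(y))+C.$$
4. *There is an alignment cost $d'$ with $d'-d$ bounded such that $\exp(-td')$ is PDS for all $t\ge1$.*

*Proof.* Statement 4 implies statement 1. Statement 1 implies statement 2 by Theorem 1, since a bounded change does not affect separation.

Assume statement 2. If all non-empty words are null, then $d$ is bounded and we take $h$ constant. Otherwise, Lemma 8 and Proposition 1 give $u$ and $C$ such that the relation $\{(x,a^k):d(x,u^k)\le C\}$ has domain $\Sigma^*$. This relation is rational, because the finitely many weights up to $C$ can be stored in the state. Let $h$ be a total rational function contained in it. Then $d(x,y)$ is within $2C$ of $d(u^{|h(x)|},u^{|h(y)|})$. Statement 3 follows from (1) and the third property of Lemma 8.

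Assume statement 3. Uniformizing $h^{-1}$ and composing with $h$ gives a rational function $r$ such that $r(x)$ depends only on $h(x)$ and $h(r(x))=h(x)$. In particular $d(x,r(x))\le C$. Define
$$d'(x,y)=\begin{cases}0&\text{if }h(x)=h(y),\\ d(r(x),r(y))+C'&\text{otherwise.}\end{cases}$$
This function is the minimum of two tropical rational functions, and $d'-d$ is bounded. It is therefore an alignment cost.

The kernel $\exp(-td')$ depends only on $m=|h(x)|$ and $n=|h(y)|$. As a matrix in $m$ and $n$, it has unit diagonal and off-diagonal entries at most $\exp(-t(C'-C+|m-n|/C))$. For $C'$ large, this matrix is diagonally dominant, hence PDS, for all $t\ge1$. □

A typical cost satisfying these conditions is the absolute difference between the numbers of occurrences of one fixed pattern in the two strings.

The results also apply to negative definite kernels.

**Corollary 1.** *Let $d$ be an alignment cost and let $\chi$ be a non-decreasing function such that $\chi\circ d$ is NDS. If $\chi$ is unbounded, the conclusions of Theorem 2 hold. If $d$ is separating and $|\Sigma|>1$, then $\chi$ is eventually constant.*

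*Proof.* Apply Theorems 2 and 1 to $\psi=\exp(-\chi)$. □

Taking $d=d_e$ and $\chi(s)=s$ recovers the result of [6] that the edit-distance is not NDS when $|\Sigma|>1$.

## 5 Relationship with Commonly Used Alignment Scores

This section applies the results to the standard scores and compares the tropical semiring with the probability semiring.

### 5.1 Weighted Edit-Distances and Affine Gaps

Let $\sigma$ be a symmetric substitution cost, zero on the diagonal and positive elsewhere. Let $\gamma_0\ge0$, and extend a function $\gamma:\Sigma\to(0,\infty)$ additively to strings. The *affine-gap distance* $d_A(x,y)$ is the least cost of a factorization of $(x,y)$ into pairs $(a,b)$ of cost $\sigma(a,b)$ and gaps $(z,\epsilon)$ or $(\epsilon,z)$ of cost $\gamma_0+\gamma(z)$ [8]. Weighted edit-distances are the case $\gamma_0=0$.

**Proposition 2.** *If $|\Sigma|>1$, no strictly decreasing function of $d_A$ is PDS, and no strictly increasing function of $d_A$ is NDS.*

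*Proof.* A three-state tropical transducer computes $d_A$, and $d_A(x,x)=0$. After one edit, a factorization can be repaired at bounded cost, so (1) holds. Each symbol not paired with an equal symbol costs at least a positive constant, so $d_A$ is separating. Apply Theorem 1 and Corollary 1. □

The collision probability of a random hash function is a PDS kernel. McCauley [13] notes that the collision probability of his hash for the edit-distance is not a function of the distance. By Proposition 2, no hash on all strings has a collision probability that is a strictly decreasing function of $d_A$.

### 5.2 Scores Used in Computational Biology

Fix a symmetric substitution matrix $m$ and a penalty $\gamma_0+\gamma_1k$ for a gap of length $k$, with $\gamma_0,\gamma_1\ge0$. The Needleman–Wunsch score of two strings is the best score of a global alignment. Their Smith–Waterman score is the best global score of a pair of factors. The *local alignment kernel* of [16] replaces this maximum by a sum in order to obtain positive definiteness. The next proposition shows that no choice of parameters makes such a replacement unnecessary.

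**Proposition 3.** *Assume that two symbols $a,b$ satisfy $m(a,a)>0$, $m(b,b)>0$, and $2m(a,b)<m(a,a)+m(b,b)$. Let $s$ be either score. Then $\exp(ts)$ is not PDS for any $t>0$.*

*Proof.* Restrict to $\{a,b\}^*$. Put $f(x)=\frac12\sum_im(x_i,x_i)$ and $d(x,y)=f(x)+f(y)-s(x,y)$.

For the global score, $d$ is the distance $d_A$ with $\sigma(a,b)=f(a)+f(b)-m(a,b)$ and $\gamma=\gamma_1+f$ on symbols. For the local score, a prefix and a suffix of each string may in addition be skipped at cost $f$. In both cases $d$ is a separating alignment cost, by the argument of Proposition 2.

If $\exp(ts)$ were PDS, then so would be $e^{-tf(x)}e^{ts(x,y)}e^{-tf(y)}=e^{-td(x,y)}$, contrary to Theorem 1. □

### 5.3 Approximation over the Probability Semiring

Although $\exp(-td_A)$ is never PDS when $|\Sigma|>1$, it can be approximated by kernels of the form $T\circ T^{-1}$. The construction uses the synchronization idea of Chakraborty, Goldenberg, and Koucký [5] and of McCauley [13], whose collision bounds are an estimate of the same kind for unit costs. We extend it to weights and affine gaps.

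The assumption below holds whenever the costs of single symbols form a metric. For the global score of Section 5.2, it amounts to $m(a,b)\le m(a,a)$.

**Theorem 4.** *Assume that $\gamma(b)\le\gamma(a)+\sigma(a,b)$ for all $a,b\in\Sigma$. For every $\delta\in(0,1)$ and all large $t$, there is a transducer $T$ over the probability semiring such that the PDS rational kernel $K=[\![T\circ T^{-1}]\!]$ satisfies, for all strings $x,y$:*
$$e^{-(1+\delta)t\,d_A(x,y)}\le K(x,y)\le e^{-(1-\delta)t\,d_A(x,y)}.\tag{6}$$

*Proof.* We first check that $d_A(ax,ay)=d_A(x,y)$. The inequality $\le$ is clear. Conversely, take an optimal factorization of $(ax,ay)$. If the two initial symbols are paired together, or both lie in gaps, remove them. Otherwise one of them is paired with a later symbol $b$ of the other string, and the prefix $az$ preceding $b$ lies in gaps. Remove both initial symbols and make $zb$ a single gap. The cost increases by at most $\gamma(b)-\gamma(a)-\sigma(a,b)\le0$.

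Let $c$ be the least of the numbers $\gamma(a)$ and $\sigma(a,b)$, $a\ne b$, and let $\lambda=e^{-tc}$. Pad each string with infinitely many copies of a new symbol $\#$, and put $\Gamma=\Sigma\cup\{\#\}$ and $\gamma(\#)=c$. A random process reads the padded string and emits tokens. When the next symbol is $a$, it makes one of the following moves.

1. If $a\in\Sigma$, for each $b\in\Sigma\setminus\{a\}$: with probability $e^{-t\sigma(a,b)}$, read $a$ and emit the unordered pair $\{a,b\}$.
2. If $a\in\Sigma$, for each $b\in\Gamma\setminus\{a\}$ and $k\ge1$: with probability $\lambda^k$, read the next $k$ symbols $z$ and emit $[z,b]$.
3. For each $z\in\Sigma\Gamma^*$ not beginning with $a$: with probability $e^{-2t(\gamma_0+\gamma(z))}\lambda^{-|z|}\le\lambda^{|z|}$, read nothing and emit $[z,a]$.
4. With the remaining probability: read and emit $a$, and halt if $a=\#$.

The total probability of the first three kinds of move depends only on $a$, and is at most $1/2$ for large $t$. The process halts almost surely.

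Let $[\![T]\!](x,\zeta)$ be the square root of the probability of emitting the token sequence $\zeta$ on input $x$. Given $a$, a token determines the move, and the probability of the move factors over the symbols of the token. So $T$ is a finite transducer, which guesses the next symbol and spells out the tokens. The kernel $K$ is an inner product of unit vectors, so it is PDS and $K(x,x)=1$.

We prove (6) by induction on $|x|+|y|$. Let $x\ne y$, and write $x=px'$ and $y=py'$ with $p$ their longest common prefix. At a common position inside $p$, the two processes emit the same token only by making the same move without reading past $p$. Hence $K(x,y)=\theta K(x',y')$, where $\theta$ is the probability that the process lands exactly at the end of $p$. The expected number of moves made at any position of $p$ is at most $2$, so for large $t$
$$1-\theta\le2|\Sigma|\sum_{k\ge1}(k-1)\lambda^k\le\tfrac12 .$$

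The padded strings $x'$ and $y'$ begin with different symbols. A common token is then either a substitution, emitted by move 1 on both sides, or a gap, emitted by move 2 on one side and move 3 on the other. Let $c_o$ be the cost of such an operation $o$, and let $(x_o,y_o)$ be the pair that remains after it. Then
$$K(x,y)=\theta\sum_oe^{-tc_o}K(x_o,y_o).$$
We have $d_A(x,y)=d_A(x',y')\le c_o+d_A(x_o,y_o)$ for every $o$, with equality for at least one.

Take $t$ so large that $\lambda^\delta\le1/4$. Then $\sum_oe^{-\delta tc_o}\le\lambda^\delta+2\lambda^\delta/(1-\lambda^\delta)\le1$, and the upper bound follows from the induction hypothesis. For the lower bound, keep one term for which equality holds and use $\theta\ge1/2\ge e^{-\delta tc_o}$. □

## 6 Conclusion

A cost computed by a best path cannot at once tolerate edits, separate more than linearly many strings, and define a decaying PDS kernel. This holds for every number of states, every choice of weights, and every profile. Among metrics, the costs that survive are, up to constants, the one-letter edit-distance composed with a rational function. Summing over paths removes the obstruction for the usual global costs, at the price of an arbitrarily small relative error in the exponent.

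Our results do not cover non-monotone functions $\psi$ or transducers that violate (1), and the converse in Theorem 3 uses the triangle inequality. It also remains to determine exactly which alignment costs admit an approximation as in Theorem 4.

## References

1. C. Aiswarya, A. Manuel, and S. Sunny. Edit distance of finite state transducers. arXiv:2404.16518, 2024.
2. A. N. Amin, D. S. Marks, and E. N. Weinstein. Biological sequence kernels with guaranteed flexibility. *Journal of Machine Learning Research*, 26, 2025.
3. A. Andoni and R. Krauthgamer. The computational hardness of estimating edit distance. *SIAM Journal on Computing*, 39(6), 2010.
4. C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer-Verlag, 1984.
5. D. Chakraborty, E. Goldenberg, and M. Koucký. Streaming algorithms for embedding and computing edit distance in the low distance regime. In *STOC*, 2016.
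6. C. Cortes, P. Haffner, and M. Mohri. Positive definite rational kernels. In *COLT*, 2003.
7. C. Frougny and J. Sakarovitch. Synchronized rational relations of finite and infinite words. *Theoretical Computer Science*, 108, 1993.
8. O. Gotoh. An improved algorithm for matching biological sequences. *Journal of Molecular Biology*, 162, 1982.
9. G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.
10. S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.
11. J.-L. Krivine and B. Maurey. Espaces de Banach stables. *Israel Journal of Mathematics*, 39, 1981.
12. P.-F. Marteau and S. Gibet. On recursive edit distance kernels with application to time series classification. arXiv:1005.5141, 2010.
13. S. McCauley. Approximate similarity search under edit distance using locality-sensitive hashing. arXiv:1907.01600, 2019.
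14. S. B. Needleman and C. D. Wunsch. A general method applicable to the search for similarities in the amino acid sequence of two proteins. *Journal of Molecular Biology*, 48, 1970.
15. OpenAI. Edit distance in $\ell_1$: matching bounds up to constants in the exponent. Preprint, github.com/openai/math, 2026.
16. H. Saigo, J.-P. Vert, N. Ueda, and T. Akutsu. Protein homology detection using string alignment kernels. *Bioinformatics*, 20(11), 2004.
17. J. Sakarovitch. *Elements of Automata Theory*. Cambridge University Press, 2009.
18. R. F. Schwarz, W. Fletcher, F. Förster, B. Merget, M. Wolf, J. Schultz, and F. Markowetz. Evolutionary distances in the twilight zone: a rational kernel approach. arXiv:1011.5096, 2010.
19. T. F. Smith and M. S. Waterman. Identification of common molecular subsequences. *Journal of Molecular Biology*, 147, 1981.
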